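# Near-Optimal Quantum Sublinear Algorithms for Power Means in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed $z\ge1$, the power mean of $n$ points in $\mathbb R^d$ minimizes the sum of the $z$-th powers of their Euclidean distances to it. We determine how many quantum queries, each returning one entire point, are needed to find a $(1+\varepsilon)$-approximation. Our bounds cover all $n$, $d$ and $\varepsilon\le 1/2$. They are tight up to a constant factor for $z=1$, and up to a factor $\mathrm{polylog}(1/\varepsilon)$ for every fixed $z>1$.

For the geometric median ($z=1$), the answer is $\Theta(\min\{n,\varepsilon^{-1}\})$ in every dimension, whereas classical algorithms need $\Theta(\varepsilon^{-2})$ queries for large $n$. For $z>1$ and large $n$ and $d$, the exponent of $1/\varepsilon$ is $1$ for $z\le2$, it is $(z+2)/4$ for $2\le z\le4$, and it is $(z-1)/2$ for $z\ge4$. Thus, up to logarithms, a full quadratic speedup survives in high dimension exactly when $z=1$ or $z\ge4$.

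## 1 Introduction

Few optimization problems can be solved to within a factor $1+\varepsilon$, on every input, after reading a number of items that depends only on $\varepsilon$. Locating the center of a point set is one of them. Given $A=(a_1,\dots,a_n)$ in $\mathbb R^d$ and a power $z\ge1$, the task is to find a point $c$ with
$$\mathrm{cost}(c):=\frac1n\sum_{i=1}^n\|a_i-c\|^z\le(1+\varepsilon)\cdot\mathrm{OPT},\qquad \mathrm{OPT}:=\min_x\mathrm{cost}(x).$$
The case $z=1$ is the geometric median and $z=2$ is the mean. Cohen-Addad, Saulpic & Schwiegelshohn (2021) showed that $\tilde O(\varepsilon^{-z-3})$ random points suffice, although OPT itself cannot be estimated from so few. Woodruff & Yasuda (2024) then found the optimal exponents.

The classical lower bounds rest on two tasks: detecting a small bias and finding a rare far point. A quantum computer does both quadratically faster, so one may hope to take a square root of every bound. Yet Cornelissen, Hamoudi & Jerbi (2022) proved that the mean admits no speedup in high dimension. Since independence of the dimension is the main appeal of these algorithms, we ask which power means admit a dimension-free quantum speedup, and how large it is.

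Let $Q_z(n,d,\varepsilon)$ be the number of quantum queries needed to find a $(1+\varepsilon)$-approximation with probability $9/10$ on inputs of at most $n$ points. A query returns an entire point, and only queries are counted. Throughout, $0<\varepsilon\le1/2$ and constants may depend on $z$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(1/\varepsilon)$, and nothing that depends on $n$ or $d$.

Our first result is that the median escapes the barrier for the mean.

**Theorem 1.** *For all $n$, $d$ and $\varepsilon$, we have $Q_1(n,d,\varepsilon)=\Theta(\min\{n,1/\varepsilon\})$.*

In high dimension, the speedup disappears as soon as $z>1$. It returns gradually beyond $z=2$ and is complete at $z=4$.

**Theorem 2.** *Fix $z>1$, let $n\ge\varepsilon^{-\max\{1,z-1\}}$, and put $D=\min\{d,1/\varepsilon\}$. Then*
$$Q_z(n,d,\varepsilon)=\begin{cases}\tilde\Theta\big(\sqrt{D/\varepsilon}\big)&1<z\le2,\\ \tilde\Theta\big(\varepsilon^{-(z-1)/2}D^{1-z/4}\big)&2\le z\le4,\\ \tilde\Theta\big(\varepsilon^{-(z-1)/2}\big)&z\ge4.\end{cases}$$

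For large $n$, and ignoring logarithms, the comparison is as follows.

| Power | Classical, any $d$ | Quantum, $d=O(1)$ | Quantum, $d\ge1/\varepsilon$ |
|---|---|---|---|
| $z=1$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $1<z\le2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |
| $2\le z\le4$ | $\varepsilon^{-(z-1)}$ | $\varepsilon^{-(z-1)/2}$ | $\varepsilon^{-(z+2)/4}$ |
| $z\ge4$ | $\varepsilon^{-(z-1)}$ | $\varepsilon^{-(z-1)/2}$ | $\varepsilon^{-(z-1)/2}$ |

Theorem 2 is a special case of a formula that holds for every $n$.

**Theorem 3.** *Fix $z>1$. If $z\le2$, let $B=\min\{n,\,1/\varepsilon,\,\sqrt{d/\varepsilon}\}$. If $z>2$, let*
$$B=\max_{1\le K\le\min\{n,\varepsilon^{1-z}\}}\sqrt K\cdot\min\Big\{\frac nK,\ \frac1{\rho(K)^2},\ \frac{\sqrt d}{\rho(K)}\Big\},\qquad\rho(K)=\max\big\{\sqrt\varepsilon,\ (K\varepsilon^{z-1})^{1/z}\big\}.$$
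*Then $Q_z(n,d,\varepsilon)$ is $\Omega(B)$ and $\tilde O(B)$.*

### 1.1 Techniques

Building a strong coreset is too expensive here. Even deciding whether $\mathrm{OPT}=0$ is a search problem, and takes $\Omega(\sqrt n)$ quantum queries. General quantum optimization methods do not suffice either, as their speedups come with powers of $d$.

For the median, we separate the high-dimensional part of the problem from the high-precision part. The cost grows quadratically around the optimum in all directions except possibly one. With constant probability, the chord through two random input points correlates with the exceptional direction. On the hyperplanes orthogonal to this chord, one classical sample of size $O(1/\varepsilon)$ is accurate enough. Its minimizers on these hyperplanes form a curve, which passes through a $(1+\varepsilon)$-approximate median. The classical $\varepsilon^{-2}$ is needed only to find the right point on this curve, and there scalar quantum estimation applies.

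For $z>1$, we run gradient descent for $O(\log(1/\varepsilon))$ steps. When $z>2$, we estimate the gradient separately on rings of points of similar cost. Consider the points that cost about $K$ times the average. They form at most an $O(1/K)$ fraction of the input, and Grover search isolates them at a price of about $\sqrt K$ queries each. A ring makes the gradient noisy, but it also adds curvature to the cost. As a result, its average direction is needed only to accuracy $\rho(K)$.

That average can be obtained by listing the ring, by sampling from it, or by multivariate quantum estimation. These are the three terms in Theorem 3. In high dimension, the far rings cost a number of queries proportional to $K^{1/2-2/z}$. The bottleneck is therefore an intermediate ring for $z<4$ and the outermost ring for $z>4$. The lower bound shows that the price of each single ring must be paid.

### 1.2 Related Work

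**Classical Sublinear Algorithms:** Inaba, Katoh & Imai (1994) treated the mean. Cohen et al. (2016) gave an $O(\varepsilon^{-2})$-sample algorithm for the median. Their separate nearly linear time algorithm exploits that the Hessian of a smoothed cost has at most one small eigenvalue, and we use the same geometric fact.

Rings go back to Chen (2009). Cohen-Addad et al. (2021) combined them with the pruning of far points to obtain sublinear algorithms, and our algorithm for $z>2$ builds on both ideas. The descent follows the iterative refinement method of Adil et al. (2019) for $\ell_p$ regression.

Our Lemma 4 combines Gaussian projections, used for power means by Woodruff & Yasuda (2024), with empirical distribution functions, used by Carmel & Krauthgamer (2025). See also Carmel, Krauthgamer & Petruschka (2026). We claim no novelty for that lemma.

**Quantum Estimation and Optimization:** Nayak & Wu (1999) studied the median on the line, and the lower bound in Theorem 1 is essentially their counting bound. Splitting values into dyadic levels and searching for the large ones appears in scalar quantum summation (Heinrich 2002; Heinrich & Novak 2003).

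The case $z=2$ with large $n$ is due to Cornelissen et al. (2022), whose estimator we use. Sidford & Zhang (2023) minimize Lipschitz convex functions to additive error $\varepsilon$ with $\tilde O(\min\{d^{3/2}\varepsilon^{-1},d^{5/8}\varepsilon^{-3/2}\})$ stochastic gradient queries. For the median, this beats $\varepsilon^{-2}$ only in low dimension. Garg et al. (2021) rule out dimension-free speedups for general nonsmooth convex optimization. Luo et al. (2026) study quantum stochastic optimization with heavy-tailed noise, and Xue et al. (2023) build $k$-clustering coresets with $\tilde O(\sqrt{nk}\,d^{3/2})$ queries for fixed accuracy. We know of no earlier tight quantum bound in high dimension for any $z\ne2$.

### 1.3 Organization

Section 2 gives an estimator for sparse random vectors. Sections 3 and 4 present the algorithms for $z=1$ and $z>1$, and Section 5 presents the lower bound. The proofs follow in the appendices, in the same order.

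### 1.4 Preliminaries

A query is the unitary $|i,y\rangle\mapsto|i,y\oplus a_i\rangle$, where points have finite binary encodings. We write $a$ for a uniformly random input point, $c^*$ for an optimal center, and $\Delta(c)=\mathrm{cost}(c)-\mathrm{OPT}$. We use the following known subroutines.

**Lemma 1.** *Let $0<\delta\le1/2$ and $T\ge1$. Each of the following can be done with probability $1-\delta$.*

1. *(Kothari & O'Donnell 2023.) For a real function $X$ of $a$, estimate $\mathbb EX$ within $\sqrt{\mathrm{Var}X}/T$, using $O(T\log(1/\delta))$ queries.*
2. *(Cornelissen et al. 2022.) For an $\mathbb R^d$-valued function $X$ of $a$, estimate $\mathbb EX$ within Euclidean distance $\sqrt{d\,\mathbb E\|X\|^2}/T$, using $T\cdot\mathrm{polylog}(Td/\delta)$ queries.*
3. *(Boyer et al. 1998, applied repeatedly.) Among $N$ given indices of which at most $t$ are marked, $t\ge1$, list the marked ones, using $O(\sqrt{Nt}\log(1/\delta))$ queries.*
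4. *(Dürr & Høyer 1996.) Among $N$ given indices, find one that maximizes a given function of the point, using $O(\sqrt N\log(1/\delta))$ queries.*

*The first two need no prior bound on $X$.*

For $z>1$ and $s>0$, define
$$\Phi_c(s)=s^2\,\mathbb E(\|a-c\|+s)^{z-2}.$$
Put $z_-=\min\{z,2\}$ and $z_+=\max\{z,2\}$. For $0<\tau\le1$ and $b\ge0$ we have $\tau(b+s)\le b+\tau s\le b+s$, and hence
$$\tau^{z_+}\Phi_c(s)\le\Phi_c(\tau s)\le\tau^{z_-}\Phi_c(s).\tag{1}$$
The function $\Phi_c$ describes the curvature of the cost in all directions at once.

**Lemma 2.** *For $z>1$ there are constants $0<\alpha\le1\le\beta$ such that, for all $c$ and all $v\neq0$,*
$$\alpha\,\Phi_c(\|v\|)\le\mathrm{cost}(c+v)-\mathrm{cost}(c)-\langle\nabla\mathrm{cost}(c),v\rangle\le\beta\,\Phi_c(\|v\|).$$

## 2 Quantum Sampling Routine

The average of $M$ classical samples of a vector $X$ has error about $(\mathbb E\|X\|^2/M)^{1/2}$. The next routine reaches this accuracy more cheaply when $X$ is usually zero, as the contribution of a far ring is.

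**Lemma 3.** *Let $K,M\ge1$, and let $X$ be an $\mathbb R^d$-valued function of $a$ with $\Pr[X\ne0]\le2/K$. With probability $1-\delta$, one can estimate $\mathbb EX$ within distance $(\mathbb E\|X\|^2/M)^{1/2}$ using*
$$\Big(\sqrt K+\min\Big\{\frac n{\sqrt K},\ \frac M{\sqrt K},\ \sqrt{dM}\Big\}\Big)\cdot\mathrm{polylog}(M/\delta)$$
*queries.*

## 3 Sublinear Algorithm for the Geometric Median

In this section $z=1$, and $\mathrm{cost}_S$ denotes the average cost over a sample $S$. Steps 1 and 2 below are classical.

---
**Algorithm 1** Geometric Median

1. Sample a point $q$ and $10^4$ further points. Let $R$ be their largest distance to $q$. If $R=0$, return $q$. Otherwise translate and scale so that $q=0$ and $R=1$.
2. Sample $a,a'$ and let $u=(a-a')/\|a-a'\|$, or any unit vector if $a=a'$. Sample a multiset $S$ of $\Theta(1/\varepsilon)$ points. For $t\in\mathbb R$, let $c(t)$ minimize $\mathrm{cost}_S$ on the hyperplane $\langle u,c\rangle=t$.
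3. Put $t_0=0$ and $\ell_i=4\cdot2^{-i}$. For $i=0,1,\dots$, while $\ell_i\ge\varepsilon$:
   - For the nine values $t=t_i+j\ell_i/4$ with $|j|\le4$, estimate $\mathrm{cost}(c(t))-\mathrm{cost}(c(t_i))$ by Lemma 1(1), with $T=\Theta(2^{-i/4}/\varepsilon)$ and $\delta=2^{-i}/200$.
   - Let $t_{i+1}$ be the value with the smallest estimate.

   The result of this step is the last point $c(t_i)$.
4. Run steps 2 and 3 thirty times, and discard results of norm above $50$. Estimate $\mathrm{cost}(c)-\mathrm{cost}(0)$ within $\varepsilon$ for the others, and return the best.
---

We call step 1 *successful* if $\Pr[\|a-q\|\le R]\ge0.99$ and $R\le2\cdot10^6\,\mathrm{OPT}$. The first lemma says that sampling perturbs the cost by a function of small slope.

**Lemma 4.** *The Lipschitz constant $\lambda$ of $\mathrm{cost}-\mathrm{cost}_S$ satisfies $\mathbb E\lambda^2\le2\pi/|S|$.*

A slope of $\sqrt\varepsilon$ causes an error of only $O(\varepsilon)$ where the cost grows quadratically. The next lemma provides this growth orthogonally to $u$.

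**Lemma 5.** *Suppose that step 1 is successful. For an absolute constant $C_1$, with probability at least $1/5$ over $u$, all $x,y$ of norm at most $50$ satisfy*
$$\|x-y\|^2\le C_1\big(\Delta(x)+\Delta(y)+\langle u,x-y\rangle^2\big).\tag{2}$$

Let $h(t)=\min\{\Delta(c):\langle u,c\rangle=t\}$. This function is convex and $1$-Lipschitz, and it vanishes at $t^*=\langle u,c^*\rangle$. The curve $c(t)$ tracks it.

**Lemma 6.** *Suppose that step 1 is successful. Then $|t^*|\le3$. With probability at least $0.18$ over step 2, inequality (2) holds and every $|t|\le8$ satisfies*
$$\|c(t)\|\le50,\qquad h(t)\le\Delta(c(t))\le\tfrac32h(t)+\varepsilon.$$

As the search narrows, its candidates move closer together and become cheaper to compare. This is why no logarithm is lost.

**Lemma 7.** *Step 3 makes $O(1/\varepsilon)$ queries. If the conclusions of Lemma 6 hold, then with probability at least $0.9$ its result satisfies $\Delta\le27\varepsilon$.*

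## 4 Sublinear Algorithm for Higher Powers

Now let $z>1$. Put $m=\varepsilon^{-\max\{1,z-1\}}$ and $m_0=\min\{n,m\}$. Note that $\sqrt{m_0}\le B$; for $z>2$ this follows by taking $K=m_0$.

---
**Algorithm 2** Power Means

1. Sample a point $q$. Draw $\lceil m\rceil$ random indices, or take all indices if $n\le m$. Find their largest distance $R$ to $q$ by Lemma 1(4). If $R=0$, return $q$.
2. Let $Y=\min\{\|a-q\|,R\}^z$. Compute $\Lambda\in[\mathbb EY,2\mathbb EY]$ by Lemma 1(1) with $T=\Theta(\sqrt{m_0})$.
3. From now on, treat every point farther than $R$ from $q$ as located at $q$. Translate and scale so that $q=0$ and $\Lambda=1$. Set $c=0$.
4. Repeat $\Theta(\log(1/\varepsilon))$ times:
   - Compute $g$ and the values $\varphi(s)$ of Lemma 9.
   - If some power of two $s\in[\varepsilon,2]$ has $\varphi(s)\le\|g\|s/(4\beta)$, take the largest such $s$ and set $c\leftarrow c-sg/\|g\|$.
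5. Return $c$.
---

**Pruning Lemma.** The points moved in step 3 may carry most of the cost, so $\Lambda$ need not be close to OPT. It is still a valid scale for the error. We write $\mathrm{cost}'$ and $\mathrm{OPT}'$ for the instance after the move, before scaling. A query to that instance costs two queries to $A$.

**Lemma 8.** *Steps 1 and 2 make $O(\sqrt{m_0})$ queries. With probability at least $0.95$, the following statements hold.*

1. *$\mathrm{cost}'(q)\le\Lambda$ and $R^z\le200m_0\Lambda$.*
2. *Every $c$ with $\mathrm{cost}'(c)\le\mathrm{OPT}'+O(\varepsilon)\Lambda$ is a $(1+O(\varepsilon))$-approximation for $A$.*

Call an instance *normalized* if $\mathrm{cost}(0)\le1$ and all its points satisfy $\|a\|^z\le200m_0$. It remains to solve normalized instances with additive error $O(\varepsilon)$.

**Estimation and Descent.** The accuracy that we require of the gradient adapts to the curvature.

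**Lemma 9.** *Consider a normalized instance and a point $c$ with $\mathrm{cost}(c)\le1$. With probability $1-\delta$ and $B\cdot\mathrm{polylog}(1/(\varepsilon\delta))$ queries, one can compute*

1. *a vector $g$ such that $s\,\|g-\nabla\mathrm{cost}(c)\|\le\frac\alpha2(\Phi_c(s)+\varepsilon)$ for all $s\in(0,2]$, and*
2. *for each power of two $s\in[\varepsilon,2]$, a number $\varphi(s)$ with $\Phi_c(s)+\varepsilon\le\varphi(s)\le3(\Phi_c(s)+\varepsilon)$.*

**Lemma 10.** *There are constants $C_2,\kappa>0$ with the following property. Given estimates as in Lemma 9, an iteration of step 4 does not increase the cost. If $\Delta(c)\ge C_2\varepsilon$, it reduces the cost by at least $\kappa\Delta(c)$.*

## 5 Lower Bound

All our hard instances encode the same problem. Fix integers $k,\omega,Z\ge1$ and draw $\theta\in\{\pm1\}^k$ uniformly. Let $x$ be a matrix with $k$ rows. Row $j$ is a uniformly random arrangement of $\omega$ entries $\theta_j$, of $\omega-1$ entries $-\theta_j$, and of $Z$ zeros. The next lemma is an averaged form of the adversary method of Ambainis (2002).

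**Lemma 11.** *A quantum algorithm that queries entries of $x$ and guesses $\theta$ with at most $k/5$ errors in expectation makes at least $k\sqrt{\omega Z}/40$ queries.*

For $k\le d$, we turn $x$ into a point set as follows.

- **For $z\le2$,** put $K=L=1$, $Z=\omega$ and $\rho=\sqrt\varepsilon$. A nonzero entry $x_{jl}$ gives two copies of $x_{jl}e_j$. A zero entry gives $e_j$ and $-e_j$.
- **For $z>2$,** choose $K\ge1$ and put $L=K^{1/z}$, $Z=\lceil K\omega\rceil$ and $\rho=\rho(K)$. The entry $x_{jl}$ gives the point $Lx_{jl}e_j$.

The factor $L$ only rescales the instance and serves the analysis. In both cases there are at most $6Kk\omega$ points, and a query to them costs two queries to $x$.

**Lemma 12.** *For $z>1$ there is a constant $C_3$ such that the following holds. If $\omega\sqrt k\le1/(C_3\rho)$, then every $(1+\varepsilon)$-approximation $c$ has $\theta_jc_j>0$ for all but at most $k/16$ indices $j$.*

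Optimizing over $k$, $\omega$ and $K$ gives the bound $\Omega(B)$.

## 6 Conclusion and Future Work

We determined the quantum query complexity of the geometric median up to a constant factor, and that of every other fixed power up to $\mathrm{polylog}(1/\varepsilon)$. It would be interesting to know whether a logarithm is necessary at $z=4$, where many rings are equally expensive.

Our constants deteriorate as $z$ grows, so the results do not cover the minimum enclosing ball. We have also not studied gate complexity, or the model in which a query returns a single coordinate.

## A Curvature and the Sampling Routine

*Proof of Lemma 2.* At $x\ne0$, every eigenvalue of the Hessian of $\|x\|^z$ equals $z\|x\|^{z-2}$ or $z(z-1)\|x\|^{z-2}$. Put $b=c-a$. By Taylor's formula, the remainder for the point $a$ is within constant factors of
$$\|v\|^2\int_0^1(1-t)\|b+tv\|^{z-2}\,dt.$$
This remains valid when the segment meets the origin, because $z-2>-1$.

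By homogeneity, it suffices to show that the integral is $\Theta(1)$ when $\|b\|+\|v\|=1$. If $\|v\|\le1/3$, then $\|b+tv\|\in[1/3,1]$. Otherwise $|t-t_0|/3\le\|b+tv\|\le1$ with $t_0=\|b\|/\|v\|\in[0,2]$. Both of these bounds give an integral of order one, again because $z-2>-1$. Averaging over $a$ proves the lemma. ∎

*Proof of Lemma 3.* Let $r=(\mathbb E\|X\|^2/M)^{1/2}$. We give one method for each term of the minimum.

*Listing.* By Lemma 1(3), we can list all indices with $X\ne0$ and compute $\mathbb EX$ exactly. Up to a factor $O(\log(1/\delta))$, this takes $n/\sqrt K+\sqrt n$ queries, and $\sqrt n\le n/\sqrt K+\sqrt K$.

*Sampling.* Draw $N=\lceil90M\rceil$ random indices without querying them. By Markov's inequality, each of the following has probability at least $0.9$: the average of $X$ over them is within $r/3$ of $\mathbb EX$, and at most $20N/K$ of them have $X\ne0$. As above, we list those with probability $0.9$ using $O(M/\sqrt K+\sqrt K)$ queries. So we obtain an estimate within $r/3$ with probability at least $0.7$.

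We amplify as in Nemirovski & Yudin (1983). After $O(\log(1/\delta))$ repetitions, with probability $1-\delta$, a majority of the estimates are within $r/3$. Return the estimate around which the smallest ball contains a majority of the estimates. This ball has radius at most $2r/3$ and contains a good estimate, so the error is at most $r$.

*Multivariate estimation.* If $d\le M$, apply Lemma 1(2) with $T=\sqrt{dM}$. If $d>M$, the third term exceeds the second. ∎

## B The Geometric Median

*Proof of Lemma 4.* For a standard Gaussian vector $\gamma$, we have $\|x\|=\sqrt{\pi/2}\;\mathbb E_\gamma|\langle\gamma,x\rangle|$. Let $D_\gamma$ be the largest difference between the distribution functions of $\langle\gamma,a\rangle$ over $A$ and over $S$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $\Pr_S[D_\gamma>t]\le2e^{-2|S|t^2}$. Hence $\mathbb E_SD_\gamma^2\le1/|S|$.

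The difference between the averages of $|\langle\gamma,a\rangle-t|$ over $A$ and over $S$ is a $2D_\gamma$-Lipschitz function of $t$. So $f=\mathrm{cost}-\mathrm{cost}_S$ satisfies
$$|f(x)-f(y)|\le\sqrt{2\pi}\;\mathbb E_\gamma\big[D_\gamma|\langle\gamma,x-y\rangle|\big]\le\big(2\pi\,\mathbb E_\gamma D_\gamma^2\big)^{1/2}\|x-y\|.$$
Thus $\lambda^2\le2\pi\,\mathbb E_\gamma D_\gamma^2$, and we take the expectation over $S$. ∎

*Proof of Lemma 5.* By optimality of $c^*$, there are vectors $g_a$ with $\|g_a\|\le1$ and $\mathbb Eg_a=0$ such that $g_a=(c^*-a)/\|c^*-a\|$ whenever $a\ne c^*$. We give all points located at $c^*$ the same vector.

Write $v=x-c^*$ and $w=x-a$. Then $\Delta(x)=\mathbb E[\|w\|-\langle g_a,w\rangle]$, and every term is nonnegative. Moreover,
$$2\|w\|\big(\|w\|-\langle g_a,w\rangle\big)\ge\|w\|^2-\langle g_a,w\rangle^2=\|v\|^2-\langle g_a,v\rangle^2.$$
The equality holds because either $w=v$, or $w-v$ is a multiple of the unit vector $g_a$. Define the positive semidefinite quadratic form
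$$H(v)=\mathbb E\big[(\|v\|^2-\langle g_a,v\rangle^2)\,\mathbf 1_{\|a\|\le1}\big].$$
If $\|x\|\le50$ and $\|a\|\le1$, then $\|w\|\le51$. Hence $H(x-c^*)\le102\,\Delta(x)$, and so $H(x-y)\le204(\Delta(x)+\Delta(y))$. It remains to show that, with probability $1/5$,
$$\|v\|^2=O\big(H(v)+\langle u,v\rangle^2\big)\quad\text{for all }v.\tag{3}$$

The matrix of $H$ is $pI-\Sigma$, where $p=\Pr[\|a\|\le1]\ge0.99$ and $\Sigma$ is positive semidefinite with trace at most $p$. Thus all its eigenvalues except the smallest are at least $0.49$. Let $e$ be a unit eigenvector for the smallest. If $H(e)\ge0.01$, then (3) holds for every $u$.

Otherwise let $\xi_a=\langle g_a,e\rangle\in[-1,1]$. Then $\mathbb E\xi_a=0$ and $\mathbb E|\xi_a|\ge\mathbb E\xi_a^2\ge0.98$. The positive and negative parts of $\xi_a$ therefore each have mean at least $0.49$. It follows that each of the events $\xi_a\ge1/4$ and $\xi_a\le-1/4$ has probability at least $0.32$.

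With probability at least $2\cdot0.32^2>1/5$, the points $a$ and $a'$ of step 2 fall in opposite events. They are then distinct, and
$$|\langle a-a',e\rangle|\ge\tfrac14\big(\|c^*-a\|+\|c^*-a'\|\big)\ge\tfrac14\|a-a'\|.$$
So $|\langle u,e\rangle|\ge1/4$. Write $v=te+v'$ with $v'\perp e$. Then $0.49\|v'\|^2\le H(v)$ and $|t|\le4(|\langle u,v\rangle|+\|v'\|)$, which gives (3). ∎

*Proof of Lemma 6.* The difference $\|a-x\|-\|a\|$ is at least $\|x\|-2$ when $\|a\|\le1$, and at least $-\|x\|$ always. Therefore
$$\Delta(x)\ge\mathrm{cost}(x)-\mathrm{cost}(0)\ge0.98\|x\|-2.\tag{4}$$
In particular $|t^*|\le\|c^*\|\le3$.

By Lemma 4, with a large enough constant in $|S|$, we have $\lambda\le1/2$ and $\lambda^2\le\varepsilon/(3C_1)$ with probability $0.9$. This event is independent of $u$, so it holds together with (2) with probability at least $0.18$.

Fix $|t|\le8$. Let $x=c(t)$, and let $y$ minimize the true cost on the same hyperplane. Then $\Delta(y)=h(t)\le11$, so $\|y\|\le14$ by (4). Since $\mathrm{cost}_S(x)\le\mathrm{cost}_S(y)$,
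$$h(t)\le\Delta(x)\le h(t)+\lambda\|x-y\|.$$
With (4), this gives $0.98\|x\|-2\le18+\|x\|/2$, so $\|x\|\le50$. Now (2) gives $\|x-y\|^2\le2C_1\Delta(x)$. Hence
$$\Delta(x)\le h(t)+\lambda\sqrt{2C_1\Delta(x)}\le h(t)+\tfrac13\Delta(x)+\tfrac32C_1\lambda^2,$$
and the claim follows by rearranging. ∎

*Proof of Lemma 7.* The number of queries is $\sum_iO((i+1)2^{-i/4}/\varepsilon)=O(1/\varepsilon)$. The failure probabilities sum to at most $0.09$, and we assume that no estimate fails. Every value $t$ considered has $|t|\le\sum_i\ell_i\le8$.

Put $\Delta_i=\Delta(c(t_i))$ and $\varepsilon_i=2^{-i/4}\varepsilon$. We show by induction that
$$\Delta_i\le\tfrac32\ell_i+25\varepsilon\tag{5}$$
and that the estimates of round $i$ have error at most $\varepsilon_i$.

First, (5) implies the error bound for round $i$. Since $\ell_i\ge\varepsilon$, each candidate $t$ has $h(t)\le\Delta_i+\ell_i=O(\ell_i)$, and so $\Delta(c(t))=O(\ell_i)$. By (2), $\|c(t)-c(t_i)\|=O(2^{-i/2})$. This distance bounds the absolute value of $\|a-c(t)\|-\|a-c(t_i)\|$. With a large enough constant in $T$, the error is at most $\varepsilon_i$.

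Second, the error bounds for the rounds before $i$ imply (5). If $|t_i-t^*|\le\ell_i$, as holds for $i=0$, then (5) follows from Lemma 6.

Otherwise let $r+1\le i$ be the first index with $|t_{r+1}-t^*|>\ell_{r+1}=\ell_r/2$. The candidates of round $r$ have spacing $\ell_r/4$ and span an interval containing $t^*$. So some candidate $t$ lies between $t^*$ and $t_{r+1}$, within $\ell_r/4$ of $t^*$. By convexity, $h(t)\le h(t_{r+1})/2\le\Delta_{r+1}/2$. Since $t_{r+1}$ was selected,
$$\Delta_{r+1}\le\Delta(c(t))+2\varepsilon_r\le\tfrac34\Delta_{r+1}+3\varepsilon.$$
Thus $\Delta_{r+1}\le12\varepsilon$. The current value is always a candidate, so the later rounds add at most $2\sum_j\varepsilon_j\le13\varepsilon$. This proves (5).

At termination $\ell_i<\varepsilon$, so $\Delta_i\le27\varepsilon$. ∎

*Proof of the upper bound in Theorem 1.* Reading the input takes $n$ queries, so it suffices to analyze Algorithm 1. In step 1, the fraction of points beyond distance $R$ has expectation at most $10^{-4}$, and $\mathbb ER\le2\cdot10^4\,\mathrm{OPT}$. By Markov's inequality, step 1 is successful with probability at least $0.98$. If it is successful and $R=0$, a majority of the points lie at $q$, so $q$ is optimal.

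Otherwise, by Lemmas 6 and 7, each run gives a point of norm at most $50$ with $\Delta\le27\varepsilon$ with probability at least $0.16$. All thirty runs fail with probability below $0.01$. The variables estimated in step 4 are bounded by $50$, so that step succeeds with probability $0.99$ using $O(1/\varepsilon)$ queries. In the original scale, the output has $\Delta\le29\varepsilon R=O(\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ finishes the proof. ∎

## C Higher Powers

*Proof of Lemma 8.* We may assume $\mathrm{OPT}>0$, and scale so that $\mathrm{OPT}=1$. Each of the following events has probability at least $0.99$.

- $\mathrm{cost}(q)\le100\cdot2^z$. Indeed, $\mathbb E\,\mathrm{cost}(q)\le2^z$.
- $\Pr[\|a-q\|>R]\le100/m$. Indeed, this fraction has expectation at most $1/m$.
- $\Pr[\|a-q\|\ge R]\ge1/(200m_0)$. This is certain if $n\le m$. Otherwise, the points whose distance to $q$ would violate it form less than a $1/(200m)$ fraction of the input, and we draw at most $2m$ indices.

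The third event gives $R^z\le200m_0\,\mathbb EY$, and hence $\mathrm{Var}\,Y\le200m_0(\mathbb EY)^2$. So $O(\sqrt{m_0})$ queries find $R$ and $\Lambda$, each with probability $0.99$. (If $R=0$, we read $\Lambda$ as $0$.) Since $\mathrm{cost}'(q)\le\mathbb EY\le\Lambda$, the first statement follows. Also $\Lambda\le2\,\mathrm{cost}(q)=O(1)$.

For the second statement, let $c^*$ be optimal for $A$, and suppose that $s=\|c-c^*\|>0$. In either instance, Minkowski's inequality gives $\|x-y\|\le\mathrm{cost}(x)^{1/z}+\mathrm{cost}(y)^{1/z}$. Hence $c$ and $c^*$ are within $O(1)$ of $q$, and both costs are $O(1)$ on the segment between them.

Apply Lemma 2 to the pruned instance at the midpoint $x$ of this segment:
$$\mathrm{cost}'(c)+\mathrm{cost}'(c^*)-2\,\mathrm{cost}'(x)\ge2\alpha\,\Phi'_x(s/2)=\Omega(s^{z_+}).$$
The last step is immediate for $z\ge2$. For $z<2$ it follows from Jensen's inequality, as $s$ and the average distance to $x$ are $O(1)$. Since $\mathrm{cost}'(x)\ge\mathrm{cost}'(c)-O(\varepsilon)$, we get
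$$\mathrm{cost}'(c)-\mathrm{cost}'(c^*)\le O(\varepsilon)-\Omega(s^{z_+}).$$

The two instances differ in an $O(1/m)$ fraction of the points. By Hölder's inequality, the gradient of $\mathrm{cost}-\mathrm{cost}'$ has norm $O(m^{-1/z})$ on the segment, and $m^{-1/z}\le\varepsilon^{1-1/z_+}$. Therefore
$$\mathrm{cost}(c)-\mathrm{cost}(c^*)\le O(\varepsilon)-\Omega(s^{z_+})+O(s\,\varepsilon^{1-1/z_+}),$$
which is at most $O(\varepsilon)$ by Young's inequality. ∎

*Proof of Lemma 9.* Write $b=\|a-c\|$ and $\Phi=\Phi_c$. By Minkowski's inequality $\|c\|\le2$, so $b^z=O(m_0)$ for all points. Also $\mathbb Eb^z\le1$. The gradient is the mean of $X=zb^{z-2}(c-a)$, where $X=0$ if $b=0$.

*The gradient for $z\le2$.* The function $(b+s)^z$ increases with $b$, while $(b+s)^{z-2}$ does not. By Chebyshev's association inequality, every $s\in(0,2]$ satisfies
$$s^2\,\mathbb E\|X\|^2\le z^2s^2\,\mathbb E(b+s)^z\cdot\mathbb E(b+s)^{z-2}=O(\Phi(s)).$$
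Apply Lemma 3 with $K=1$ and $M$ a large constant times $1/\varepsilon$. The error $\eta$ then satisfies $s\eta\le\frac\alpha2\sqrt{\varepsilon\Phi(s)}\le\frac\alpha2(\Phi(s)+\varepsilon)$. The number of queries is $B$ up to the stated logarithms.

*The gradient for $z>2$.* Partition the points into the ring $\{b^z\le1\}$, with $K=1$, and the rings $\{K/2<b^z\le K\}$ for $K=2,4,\dots,O(m_0)$. There are $J=O(\log(1/\varepsilon))$ rings. Let $X_K$ equal $X$ on ring $K$ and $0$ elsewhere. By Markov's inequality, $\Pr[X_K\ne0]\le2/K$. Bounding either factor of $b^{2z-2}=b^z\cdot b^{z-2}$ on the ring gives
$$\mathbb E\|X_K\|^2\le z^2K\,\Phi(s)/s^2\qquad\text{and}\qquad\mathbb E\|X_K\|^2\le z^2K^{1-2/z}.\tag{6}$$

Apply Lemma 3 to $X_K$ with $M=\lceil(2zJ/\alpha)^2K/\rho(K)^2\rceil$, and let $\eta_K$ be the error. If $\rho(K)=\sqrt\varepsilon$, the first bound in (6) gives
$$s\eta_K\le\frac\alpha{2J}\sqrt{\varepsilon\Phi(s)}.$$
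If $\rho(K)=(K\varepsilon^{z-1})^{1/z}$, the second gives
$$s\eta_K\le\frac\alpha{2J}\,s\,\varepsilon^{1-1/z}\le\frac\alpha{2J}(s^z+\varepsilon).$$
Since $\Phi(s)\ge s^z$, both are at most $\frac\alpha{2J}(\Phi(s)+\varepsilon)$. We let $g$ be the sum of the $J$ estimates.

Up to logarithms, ring $K$ costs $\sqrt K+\sqrt K\min\{n/K,\ \rho(K)^{-2},\ \sqrt d/\rho(K)\}$ queries. The minimum is nonincreasing in $K$, and $K=O(m_0)$. So this is $O(B)$.

*The values $\varphi(s)$.* Let $W=s^2(b+s)^{z-2}$, so that $\mathbb EW=\Phi(s)$. We claim that $W=O(m)\cdot(\Phi(s)+\varepsilon)$ for all points. If $z\le2$, this holds because $W\le s^z\le4=4m\varepsilon$. If $z>2$, then $W=O(s^2m^{1-2/z})$ and $\Phi(s)+\varepsilon\ge s^z+\varepsilon\ge s^2\varepsilon^{1-2/z}$. The ratio is $O(\varepsilon^{2-z})=O(m)$.

Hence $\mathbb EW^2=O(m)(\Phi(s)+\varepsilon)^2$. Also $\mathbb EW^2\le n(\mathbb EW)^2$, since $W\ge0$. Lemma 1(1) with $T=\Theta(\sqrt{m_0})$ therefore gives an estimate $\hat\Phi$ within $(\Phi(s)+\varepsilon)/2$ of $\Phi(s)$. Put $\varphi(s)=2(\hat\Phi+\varepsilon)$. A union bound over the $O(\log(1/\varepsilon))$ estimates completes the proof. ∎

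*Proof of Lemma 10.* Suppose that a step of length $s$ is taken. By Lemmas 2 and 9, the cost drops by at least
$$\|g\|s-\tfrac\alpha2(\Phi_c(s)+\varepsilon)-\beta\Phi_c(s)\ge\|g\|s-2\beta\varphi(s)\ge\|g\|s/2.\tag{7}$$

Let $\sigma=\|c-c^*\|\le2$ and $G=\|\nabla\mathrm{cost}(c)\|\le z$. Assume that $\Delta(c)\ge C_2\varepsilon$, with $C_2\ge1$. The lower bound of Lemma 2 gives
$$\Delta(c)+\alpha\Phi_c(\sigma)\le G\sigma.\tag{8}$$
So $\alpha(\Phi_c(\sigma)+\varepsilon)\le G\sigma$, and Lemma 9(1) with $s=\sigma$ gives $\|g\|\ge G/2$.

For $s=\tau\sigma$ with $\tau\le1$, inequalities (1) and (8) give
$$3(\Phi_c(s)+\varepsilon)\le3\Big(\frac{\tau^{z_-}}\alpha+\frac1{C_2}\Big)G\sigma\le6\Big(\frac{\tau^{z_--1}}\alpha+\frac1{C_2\tau}\Big)\|g\|s.$$
Since $z_->1$, we can choose a small constant $\tau_0$, and then a large $C_2$, so that the right side is at most $\|g\|s/(4\beta)$ for all $\tau\in[\tau_0/2,\tau_0]$.

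We also require $C_2\ge2z/\tau_0$. By (8), $\sigma\ge C_2\varepsilon/z$, so the interval $[\tau_0\sigma/2,\tau_0\sigma]$ lies in $[\varepsilon,2]$. It contains a power of two, which passes the test of step 4. The step taken thus has length at least $\tau_0\sigma/2$. By (7) and (8), the cost drops by at least $\tau_0G\sigma/8\ge\tau_0\Delta(c)/8$. ∎

*Proof of the upper bound in Theorem 3.* Condition on Lemma 8. If $R=0$, then $q$ is optimal for the pruned instance, and we are done by Lemma 8(2). Otherwise step 3 yields a normalized instance with $\Delta(0)\le1$.

Use Lemma 9 with $\delta$ a small constant divided by $\log(1/\varepsilon)$, so that all iterations succeed with probability $0.95$. By Lemma 10, the cost stays at most $1$, and $\Delta\le C_2\varepsilon$ after $O(\log(1/\varepsilon))$ iterations. By Lemma 8(2), the output is a $(1+O(\varepsilon))$-approximation for $A$. The total number of queries is $\tilde O(B)$. Rescaling $\varepsilon$ by a constant changes $B$ by at most a constant factor. ∎

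## D Lower Bound

*Proof of Lemma 11.* We defer all measurements to the end, and write $\psi_x$ for the current state on input $x$.

For each row $j$, define a random pair $(x,y)$. Draw $x$ conditioned on $\theta_j=1$. In row $j$, pick a uniform position $l$ holding $1$ and a uniform position $l'$ holding $0$. Obtain $y$ by writing $0$ at $l$ and $-1$ at $l'$. By symmetry, $y$ is distributed as the input conditioned on $\theta_j=-1$. Given $y$, the position $l$ is uniform among the $Z$ zeros of row $j$, and $l'$ is uniform among its $\omega$ entries $-1$.

Let $\Psi=\sum_j\mathbb E|\langle\psi_x,\psi_y\rangle|$, where the $j$-th term uses the pair for row $j$. Initially $\Psi=k$, and only queries change it.

Let $P_{jl}$ project onto the queries to entry $(j,l)$, and let $P_j=\sum_lP_{jl}$. One query changes $\langle\psi_x,\psi_y\rangle$ by at most
$$2\|P_{jl}\psi_x\|\|P_{jl}\psi_y\|+2\|P_{jl'}\psi_x\|\|P_{jl'}\psi_y\|.$$
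Put $p_j^\pm=\mathbb E[\|P_j\psi\|^2\mid\theta_j=\pm1]$. By the Cauchy–Schwarz inequality, the expectation of this bound is at most
$$4\sqrt{\frac{p_j^+p_j^-}{\omega Z}}\le\frac{2(p_j^++p_j^-)}{\sqrt{\omega Z}}.$$
Since $\sum_j(p_j^++p_j^-)\le2$, one query changes $\Psi$ by at most $4/\sqrt{\omega Z}$.

At the end, let $\Pi_j$ project onto the guess $\theta_j=-1$, and let $\delta_j$ be the probability that the guess of $\theta_j$ is wrong. Then
$$\mathbb E|\langle\psi_x,\psi_y\rangle|\le\mathbb E\|\Pi_j\psi_x\|+\mathbb E\|(I-\Pi_j)\psi_y\|\le2\sqrt{\delta_j}.$$
As $\sum_j\delta_j\le k/5$, the final value of $\Psi$ is at most $2k/\sqrt5<0.9k$. The bound follows. ∎

*Proof of Lemma 12.* In both constructions $\mathrm{OPT}\le\mathrm{cost}(0)\le2$. The gradient at $0$ is a negative multiple of $\theta$, and its norm $G$ satisfies
$$G\ge\frac1{3L\omega\sqrt k}\ge\frac{C_3\rho}{3L}.$$
By Lemma 2, $\Delta(0)\ge Gs-\beta\Phi_0(s)$ for every $s>0$.

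If $z\le2$, all points have norm $1$. Then $\Phi_0(s)\le s^2$, and so $\Delta(0)=\Omega(G^2)$.

If $z>2$, at most a $2/K$ fraction of the points are nonzero. Then $\Phi_0(s)=O(s^z+s^2/L^2)$. Taking $s$ to be a small constant times $\min\{G^{1/(z-1)},GL^2\}$ gives
$$\Delta(0)=\Omega\big(\min\{G^{z/(z-1)},\,G^2L^2\}\big).$$
In both cases, the definition of $\rho$ yields $\Delta(0)=\Omega(C_3\varepsilon)$ for $C_3\ge3$, with an implied constant independent of $C_3$.

The cost is strictly convex, so $c^*$ is unique. It lies in the span of $e_1,\dots,e_k$, and the instance is invariant under permutations of the vectors $\theta_je_j$. Hence $c^*=\sigma\theta/\sqrt k$, and the gradient at $0$ shows that $\sigma>0$.

Suppose that $\|c-c^*\|>\sigma/4$. By (1) and two applications of Lemma 2 at $c^*$,
$$\Delta(c)\ge\alpha\,4^{-z_+}\Phi_{c^*}(\sigma)\ge\frac\alpha\beta\,4^{-z_+}\Delta(0)>2\varepsilon\ge\varepsilon\,\mathrm{OPT},$$
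provided $C_3$ is large enough. So a $(1+\varepsilon)$-approximation has $\|c-c^*\|^2\le\sigma^2/16$. Each index with $\theta_jc_j\le0$ contributes at least $\sigma^2/k$ to this squared distance. ∎

*Proof of the lower bounds in Theorems 1 and 3.* At least one query is always needed. If $n$ or $1/\varepsilon$ is bounded by a constant, so are the claimed bounds. We therefore assume that both are large.

For $z=1$, take $k=1$ and $\omega=\lfloor\min\{n,2/\varepsilon\}/6\rfloor$. The instance has $n'\le\min\{n,2/\varepsilon\}$ points, and $\mathrm{OPT}\le\mathrm{cost}(\theta_1e_1)=1-2/n'$. Thus $(1+\varepsilon)\mathrm{OPT}<1$. On the other hand,
$$\mathrm{cost}(c)\ge\mathbb E\langle a,a-c\rangle=1-2\theta_1c_1/n'.$$
So the sign of $c_1$ reveals $\theta_1$ for every $(1+\varepsilon)$-approximation $c$. Lemma 11 gives $\Omega(\omega)$ queries.

For $1<z\le2$ we have $K=1$. For $z>2$, take the maximizing $K$ in the definition of $B$ and replace it by $\max\{1,K/C\}$, for a large constant $C$. This loses at most a factor $\sqrt C$ in the expression for $B$. In both cases,
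$$U:=\frac n{6K}\ge1\qquad\text{and}\qquad V:=\frac1{C_3\rho}\ge1.$$
Choose
$$k=\big\lfloor\min\{d,U,V^2\}\big\rfloor,\qquad\omega=\big\lfloor\min\{U/k,\,V/\sqrt k\}\big\rfloor.$$
Both are at least $1$. The instance has at most $n$ points, and Lemma 12 applies. An algorithm that succeeds with probability $9/10$ therefore guesses $\theta$ with at most $k/16+k/10<k/5$ errors in expectation. By Lemma 11, it makes $\Omega(k\omega\sqrt K)$ queries.

Finally, since $V\sqrt U\ge\min\{U,V^2\}$,
$$k\omega\ge\tfrac12\min\{U,V\sqrt k\}=\Omega\big(\min\{U,\,V^2,\,V\sqrt d\}\big).$$
Hence $k\omega\sqrt K=\Omega(B)$. ∎

## E Proof of Theorem 2

For $z\le2$ and $n\ge1/\varepsilon$, we have $B=\sqrt{D/\varepsilon}$.

Now let $z>2$ and $n\ge m=\varepsilon^{1-z}$. For $K\le m$ we have $\rho(K)^{-2}\le(m/K)^{2/z}\le n/K$, so the term $n/K$ can be dropped. While $\rho(K)=\sqrt\varepsilon$, the remaining expression increases with $K$. We may thus restrict to $K=m\rho^z$ with $\rho\in[\sqrt\varepsilon,1]$, which gives
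$$B=\sqrt m\cdot\max_{\sqrt\varepsilon\le\rho\le1}\min\big\{\rho^{z/2-2},\ \sqrt d\,\rho^{z/2-1}\big\}.$$
For $z\ge4$, both terms are nondecreasing in $\rho$, so the maximum is $1$. For $2<z<4$, the first term decreases, the second increases, and they cross at $\rho=d^{-1/2}$. The maximum is then attained at $\rho=D^{-1/2}$ and equals $D^{1-z/4}$. Theorem 2 now follows from Theorem 3. ∎
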